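# Learning-Rate Schedules with Bounded Growth Do Not Accelerate SGDM: A Lower Bound for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondo and Iiduka analyze stochastic gradient descent with momentum (SGDM) under two restrictions on the learning rate: a cap, and a bound $c$ on the ratio of consecutive values. We show that removing the cap does not improve the order of convergence, even for convex losses and exact gradients. For every horizon $T$, momentum $\beta$, and schedule with growth ratio at most $c$, we construct an $L$-smooth convex loss on which every iterate has squared gradient norm $\Omega(L\Delta/(\Gamma T))$. Here $\Delta$ is the initial gap and $\Gamma=(c-\beta)/(1-\beta)$. An analogous bound holds for the loss. We have $\Gamma=1$ for decaying schedules and $\Gamma\le 3c$ under their condition $c<1/\beta^2$, however close $\beta$ is to one. For bounded $\Gamma$, plain gradient descent matches both bounds up to a constant. The main tool is a convex function that amplifies the momentum buffer at learning rates far below the stability limit for quadratics.

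## 1 Introduction

SGDM is the stochastic version of the heavy-ball method (Polyak, 1964). In its normalized form (NSHB), it starts from $m_{-1}=0$ and iterates

$$
m_t=\beta m_{t-1}+(1-\beta)\nabla f_{B_t}(\theta_t),\qquad \theta_{t+1}=\theta_t-\lambda_t m_t. \tag{1}
$$

The mini-batch $B_t$ has size $b_t$, the momentum $\beta\in[0,1)$ is fixed, and the learning rate $\lambda_t$ follows a schedule.

Kondo and Iiduka (2026) consider schedules that satisfy the *growth condition*

$$
0\le\lambda_{t+1}\le c\lambda_t \tag{2}
$$

with $1\le c<1/\beta^2$, and the *cap* $\lambda_t<(1-c\beta^2)/(L(1-\beta))$. For an $L$-smooth loss with gradient variance at most $\sigma^2$, they prove

$$
\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le \frac{2(f(\theta_0)-f^\star)}{(1-\beta)\sum_{t<T}\lambda_t}+\sigma^2\,\frac{\sum_{t<T}\lambda_t/b_t}{\sum_{t<T}\lambda_t}. \tag{3}
$$

When the learning rate grows by a factor $\gamma$ per phase and the batch size grows faster, they deduce a gradient norm of order $\gamma^{-M/2}$ after $M$ phases. The cap, however, bounds $M$ and keeps the first term of (3) above $2L(f(\theta_0)-f^\star)/T$. This raises the question of whether the learning rate can profitably grow past the cap.

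On nonconvex losses, no first-order method beats the order $1/T$ (Carmon et al., 2020). Convex losses leave room for improvement. The optimal order is $T^{-2}$, both for the loss (Nesterov, 1983) and for the squared gradient norm (Kim and Fessler, 2021). Even gradient descent attains $T^{-\log_2(1+\sqrt2)}\approx T^{-1.27}$ by occasionally taking very long steps (Altschuler and Parrilo, 2025; Grimmer et al., 2025).

Existing lower bounds leave such a gain open under (2). For gradient descent with arbitrary schedules, work by Ma and Chen (2026) and Jung et al. (2026) led to the optimality of the exponent $\log_2(1+\sqrt2)$ (Ye and Liu, 2026; Jeong and Hong, 2026). The closest result with momentum is that of Ma and Zhang (2026). They bound the last-iterate loss of heavy ball with arbitrary schedules below by $\Omega(T^{-(1+\sqrt5)/2}/\log T)$.

Acceleration has been ruled out in two other settings. Goujaud et al. (2025) and Hernanz (2026) treat asymptotic linear rates with constant parameters. Vernimmen and Glineur (2026) treat the last gradient of horizon-independent methods along a subsequence of horizons. Neither setting covers a varying learning rate tuned to a given horizon.

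**This paper makes three contributions.**

- We prove $\Omega(1/(\Gamma T))$ lower bounds on convex losses for every schedule satisfying (2), with no cap. They hold at every horizon and for the best iterate. The momentum and the schedule may depend on $T$.
- We show that a cap is necessary on average. If the mean learning rate exceeds a constant multiple of $\Gamma/L$, some convex loss ends above its initial value.
- We construct a momentum amplifier that needs only a lower bound on the learning rates in a time window. It makes our bounds uniform in $\beta$.

## 2 Preliminaries

All spaces are Euclidean, and $y^+=\max\{y,0\}$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

### 2.1 Empirical Risk Minimization

Let $\mathcal F_L$ be the class of convex functions, in any finite dimension, that have a minimizer and an $L$-Lipschitz gradient. Write $f^\star=\min f$.

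Our examples are empirical losses whose components all equal one function $f\in\mathcal F_L$. They satisfy Assumption 1 of Kondo and Iiduka for every $\sigma\ge0$. Since $\nabla f_{B_t}=\nabla f$, the lower bounds hold for every batch-size schedule.

### 2.2 Optimizers and Schedules

We allow any $\beta\in[0,1)$, any $c\ge1$, and any predetermined nonnegative $\lambda_0,\dots,\lambda_{T-1}$ satisfying (2). The initial learning rate and the size of any decrease are unrestricted. Define

$$
\Gamma:=\frac{c-\beta}{1-\beta}=1+\frac{c-1}{1-\beta}.
$$

This number compares the growth rate of the schedule with the forgetting rate of the buffer.

The unnormalized method (SHB) omits the factor $1-\beta$ in (1). This rescales all learning rates equally and preserves (2), so Theorem 1 applies to SHB unchanged.

## 3 Lower-Bound Analysis of Mini-batch SGDM

### 3.1 A Momentum Amplifier

Hard functions for long steps are built from chains of one-sided Huber functions, in which each coordinate passes its motion to the next. Jung et al. (2026) introduced these chains, and Ma and Zhang (2026) adapted them to momentum. We use their links.

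A link lasting one step multiplies the momentum by about $L(1-\beta)\lambda_t$. It therefore gives no gain when

$$
1\ll L\lambda_t\ll 1/(1-\beta).
$$

Constant learning rates in this range are also stable on all quadratics in $\mathcal F_L$.

To cover this range, we insert between two links the squared distance to a polyhedron. The iterate slides around the polyhedron, turning into a new dimension at each step. We prescribe its momenta $v_j$ through

$$
\langle v_i,v_j\rangle=\rho^{i+j}\operatorname{sech}(\vartheta(i-j)),\qquad \rho=1+\vartheta^2/16,
$$

so their norms grow geometrically. These momenta can be realized for any learning rates with $L(1-\beta)\lambda_t\gg\vartheta^2\gg1-\beta$.

For constant parameters, related rotating trajectories appear in the cycles of Goujaud et al. (2025), the waves of Pasechnyuk-Vilensky and Takáč (2026), and the spirals of Hernanz (2026). Prescribing momenta instead of positions is what lets the learning rate vary.

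### 3.2 General Lower Bound

**Theorem 1 (No acceleration under bounded growth).** *There is an absolute constant $\varepsilon>0$ such that the following hold for all $L>0$, $T\ge1$, $\beta\in[0,1)$, $c\ge1$, and every schedule satisfying (2).*

*(a) There are $f\in\mathcal F_L$ and $\theta_0$ for which (1) satisfies*

$$
\min_{0\le t\le T}\|\nabla f(\theta_t)\|^2\ \ge\ \varepsilon\,\frac{L(f(\theta_0)-f^\star)}{\Gamma T}>0 .
$$

*(b) There are $f\in\mathcal F_L$, a minimizer $\theta^\star$, and $\theta_0$ for which (1) satisfies*

$$
\min_{0\le t\le T}f(\theta_t)-f^\star\ \ge\ \varepsilon\,\frac{L\|\theta_0-\theta^\star\|^2}{\Gamma T}>0 .
$$

The next theorem explains why larger learning rates do not help. Define the mean learning rate, corrected for the initially empty buffer, by

$$
\bar\lambda_T:=\frac1T\sum_{t=1}^{T-1}(1-\beta^{t+1})\lambda_t .
$$

**Theorem 2 (A cap is necessary on average).** *There is an absolute constant $C$ such that, in the setting of Theorem 1, whenever $L\bar\lambda_T\ge C\Gamma$, there are $f\in\mathcal F_L$ and $\theta_0$ with*

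$$
f(\theta_T)-f^\star\ \ge\ \Big(\frac{L\bar\lambda_T}{C\,\Gamma}\Big)^2\,(f(\theta_0)-f^\star)>0 .
$$

**Proof sketch.** (Appendix A gives the complete proofs.) While the sum of the learning rates is $O(\Gamma T/L)$, a long linear slope keeps the gradient large. If the sum becomes much larger, a counting argument finds a set of large steps that carries enough of it.

By (2), each large step is preceded by a window of large steps. We use the first part of the window to amplify the momentum and the second part to carry a coordinate up a Huber slope. The stored height then drives a fresh coordinate until the next window, whatever the schedule does in between. The AM–GM inequality shows that the gains exceed the transfer losses, which gives Theorem 2. A direct sum over the dyadic scales of the cumulative learning rate gives Theorem 1.

### 3.3 Decaying Learning-rate Schedulers

**Corollary 1.** *Optimize over $\beta\in[0,1)$ and all non-increasing schedules, separately for each $T$. With exact gradients, the best worst-case guarantees on $\mathcal F_L$ for the two quantities in Theorem 1 are*

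$$
\Theta\Big(\frac{L(f(\theta_0)-f^\star)}{T}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{L\|\theta_0-\theta^\star\|^2}{T}\Big).
$$

This covers constant, diminishing, cosine, and polynomial schedules of any height. In particular, tuning a constant step size and momentum to the horizon improves on gradient descent by at most an absolute factor.

### 3.4 Increasing and Warmup Learning-rate Schedulers

**Corollary 2.** *If $c\beta^2\le1$, Theorem 1 holds with $\Gamma$ replaced by $3c$. If also $\beta\ge1/2$, it holds with $\Gamma$ replaced by $7$.*

*In particular, use the learning rate $\gamma^m\lambda_0$ in phases $m=0,\dots,M-1$, each of at most $J$ steps, where $\gamma>1$ and $\gamma\beta^2\le1$. Then some $f\in\mathcal F_L$ and $\theta_0$ satisfy*

$$
\min_t\|\nabla f(\theta_t)\|^2\ge\varepsilon\,\frac{L(f(\theta_0)-f^\star)}{3\gamma JM}>0.
$$

For fixed $\beta$ and $c<1/\beta^2$, the order $1/T$ that (3) gives when $\sigma=0$ is therefore optimal. It remains optimal after assuming convexity, removing the cap, and allowing any number of warmups that obey (2).

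## 4 Discussion

### 4.1 Role of the Hypotheses

Quadratics cannot prove Theorem 1. Chebyshev step sizes (Young, 1953) attain the order $T^{-2}$ on quadratics, and sorting them decreasingly gives a schedule with $\beta=0$ and $c=1$.

Some polynomial dependence on $\Gamma$ is also necessary. Let $s=\log_2(1+\sqrt2)$ and $T=2^k-1$. The silver schedule of Altschuler and Parrilo (2025) has $\beta=0$, growth ratio $c=O(T^s)$, and loss $O(L\|\theta_0-\theta^\star\|^2T^{-s})$. Hence $\Gamma$ in Theorem 1(b) cannot be replaced by $\Gamma^q$ with $q<1-1/s\approx0.21$.

Conversely, Theorem 1 shows that for fixed $\beta$, a rate $O(T^{-1-\eta})$ with $\eta>0$ requires a jump by a factor $\Omega(T^\eta)$ between two consecutive learning rates.

### 4.2 Limitations

We do not determine the optimal dependence on $\Gamma$ when it is large, and we have not optimized the constants. The dimension of the examples grows with $T$. Adaptive schedules, random schedules, and time-varying momentum are not covered. These are worst-case results, so they are consistent with the benefits of warmup observed in experiments.

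## 5 Conclusion

The growth condition enters the Lyapunov analysis of SGDM as a technical hypothesis, but it also fixes the worst-case order of convergence. For bounded $\Gamma$, no choice of momentum, learning rates, and batch sizes beats gradient descent by more than a constant factor on smooth convex losses.

## A Proofs

### A.1 Normalization

We construct convex $6$-smooth functions $F$ and take $f=(L/6)F$ and $\theta_0=0$. Put $x_t=\theta_t$, $\alpha_t=L(1-\beta)\lambda_t/6$, and $p_t=-6m_t/(L(1-\beta))$. Then $\alpha_{t+1}\le c\alpha_t$, and (1) becomes

$$
p_t=\beta p_{t-1}-\nabla F(x_t),\qquad x_{t+1}=x_t+\alpha_tp_t, \tag{4}
$$

with $x_0=0$ and $p_{-1}=0$. For $R>0$, replacing $F$ by $R^2F(\cdot/R)$ preserves smoothness and multiplies trajectories by $R$. Define

$$
W_n=1+\beta+\dots+\beta^{n-1},\qquad \Lambda_t=1+\sum_{r=1}^{t-1}\alpha_rW_{r+1}.
$$

The sequence $W_n$ is nondecreasing and subadditive, and $W_n\le\min\{n,1/(1-\beta)\}$.

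### A.2 The Amplifier

**Lemma 1.** *There are absolute constants $C_1\ge2$ and $\varepsilon_1\in(0,1)$ with the following property. Suppose that $0<\mu\le1$, that the integer $N$ satisfies $\mu N\ge C_1$ and $(1-\beta)N\le1$, and that $\alpha_t\ge\mu$ for $s\le t<s+N$. Then there are a convex $1$-smooth function $\psi\ge0$ and orthonormal vectors $e,a$ such that:*

*(a) $\langle\nabla\psi,e\rangle\ge0\ge\langle\nabla\psi,a\rangle$ everywhere, and $\psi(-ze)=0$ for all $z\ge0$.*

*(b) Recursion (4) for $\psi$, continued from position $0$ and momentum $p_s=e$ at time $s$, satisfies $\langle e,p_t\rangle\ge0$ for $s\le t\le s+N$, and $\langle a,p_{s+N}\rangle\ge\varepsilon_1\mu N$.*

*Proof.* We first choose a small absolute constant $\varepsilon_0\le1/10$ and then a large $C_1\ge16/\varepsilon_0^2$. Implied constants in this proof depend on neither. Set

$$
\vartheta=\varepsilon_0\sqrt\mu,\quad \rho=1+\vartheta^2/16,\quad \omega=\beta/\rho,\quad n=2\lceil\mu^{-1/2}\rceil,\quad M=N-n.
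$$

Then $1-\beta\le\vartheta^2/16$, $\;0<1-\omega\le\vartheta^2/8$, $\;n\vartheta\le4\varepsilon_0$, and $M\ge N/2$. Shift time so that the window $[s,s+N]$ becomes $[-n,M]$.

**Step 1: the rotating momenta.** The function $\chi(y)=\operatorname{sech}(\vartheta y)$ has a positive Fourier transform, so it is positive definite. Hence there are vectors $v_j$, $j\in\mathbb Z$, in a Hilbert space with $\langle v_i,v_j\rangle=\rho^{i+j}\chi(i-j)$. The construction will lie in the span of $v_{-1},\dots,v_M$. Put $g_i=\beta v_{i-1}-v_i$. Then

$$
\langle g_i,v_j\rangle=\rho^{i+j}K(j-i),\qquad K(y):=\omega\chi(y+1)-\chi(y).
$$

For $j\in\mathbb Z$, let $\zeta_j=\min\{1,\vartheta\max(|j|,|j+1|)\}\ge\vartheta$. Since $\chi'(y)=-\vartheta\tanh(\vartheta y)\chi(y)$, values of $\chi$ at distance at most one differ by a factor at most $e^\vartheta$. Integrating $\chi'$ and using $\frac34\min\{1,|y|\}\le|\tanh y|\le\min\{1,|y|\}$ gives

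$$
\tfrac13\vartheta\zeta_j\chi(j+1)\le|\chi(j+1)-\chi(j)|\le2\vartheta\zeta_j\chi(j+1).
$$

The number $K(j)$ differs from $\chi(j+1)-\chi(j)$ by $(1-\omega)\chi(j+1)\le\frac18\vartheta\zeta_j\chi(j+1)$. Therefore $|K(j)|\asymp\vartheta\zeta_j\chi(j)\asymp|K(j\pm1)|$, and

$$
\langle g_i,v_j\rangle>0\quad(j<i),\qquad \langle g_i,v_j\rangle<0\quad(j\ge i). \tag{5}
$$

Next, with $l=j-i$,

$$
\langle g_i,g_{j+1}-g_j\rangle=\rho^{i+j}\big[-\rho K(l+1)+(1+\beta)K(l)-\omega K(l-1)\big].
$$

Up to an error $O(\vartheta^2|K(l)|)$, the bracket is minus the second difference of $K$ at $l$. The bounds $|\operatorname{sech}''|\le\operatorname{sech}$ and $|\operatorname{sech}'''|\le5|\tanh|\operatorname{sech}$ show that, on $[l-1,l+1]$,

$$
|K''|\lesssim(\vartheta^3\zeta_l+\vartheta^4)\chi(l)\lesssim\vartheta^2|K(l)|.
$$

For small $\varepsilon_0$, it follows that

$$
|\langle g_i,g_{j+1}-g_j\rangle|\le\mu\,|\langle g_i,v_j\rangle|. \tag{6}
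$$

We need three estimates on $g_0$. The first two are

$$
\|g_0\|^2=(1-\omega)^2+2\omega(1-\chi(1))\lesssim\vartheta^2,\qquad |\langle g_0,v_i\rangle|=\rho^i|K(i)|\lesssim\vartheta\langle v_{-1},v_i\rangle.
$$

For the third, $K/\chi$ is non-increasing because $\chi$ is log-concave. Thus $0<K(-i)\le e^\vartheta K(-i-1)$ for $i\ge1$, and

$$
\langle g_i,g_0\rangle=\rho^i[\omega K(-i-1)-K(-i)]\ge-\rho(e^\vartheta-\omega)\langle g_i,v_{-1}\rangle .
$$

This lower bound is trivial for $i=0$, and $\rho(e^\vartheta-\omega)\lesssim\vartheta$. Since $n\vartheta\le4\varepsilon_0$, these estimates show that, for small $\varepsilon_0$, every vector $v=v_{-1}+\nu g_0$ with $0\le\nu\le n$ satisfies

$$
\tfrac12\le\|v\|\le2,\qquad 0\le\langle v,v_i\rangle\lesssim\rho^i\chi(i),\qquad \langle v,g_i\rangle\ge0\qquad(i\ge0). \tag{7}
$$

**Step 2: entry from a straight line.** Write $v_{-1}=v_\parallel+q_{-1}g_0$ with $v_\parallel\perp g_0$. By (5), $0<q_{-1}<1/\beta$. Since $v_\parallel=(1-\beta q_{-1})v_{-1}+q_{-1}v_0$, (5) and orthogonality give

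$$
\langle g_i,v_\parallel\rangle\ge0\qquad(i\ge0). \tag{8}
$$

Set $y_0=1$ and define, for $t=-1,-2,\dots,-n$,

$$
y_t=y_{t+1}-\alpha_tq_t,\qquad q_{t-1}=(q_t+y_t^+)/\beta .
$$

All $q_t$ are positive, so $y_t$ increases with $t$.

We claim that $y_{-n}\le0$. Otherwise, all the ratios $z_t=y_t/q_{t-1}$ are positive. From $y_t/q_t\le z_{t+1}-\mu$ and $1/z_t\ge q_t/y_t+1$, we obtain

$$
1/z_t\ge1/z_{t+1}+1,\qquad z_t\le z_{t+1}-\mu.
$$

Apply the first inequality $n/2$ times and then the second $n/2$ times. This gives $z_{-n}\le2/n-\mu n/2\le0$, a contradiction.

Now prescribe momenta $p_t$ and gradients $\hat g_t$ by

$$
(p_t,\hat g_t)=\begin{cases}(\beta^{t+1}v_\parallel+q_tg_0,\ y_t^+g_0),&-n\le t<0,\\ (v_t,\ g_t),&0\le t\le M.\end{cases}
$$

They satisfy $p_t=\beta p_{t-1}-\hat g_t$ for $t>-n$. For $t<0$, we can write $p_t=\beta^{t+1}(v_{-1}+\nu_tg_0)$, where $\nu_{-1}=0$ and $\nu_{t-1}=\nu_t+\beta^{-t-1}y_t^+$. Thus $0\le\nu_t\le n$, and (7) applies to $\beta^{-t-1}p_t$.

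**Step 3: the function.** Let $w_{-n}=0$, $\;w_{t+1}=w_t+\alpha_tp_t$, and $u_t=w_t-\hat g_t$. Define

$$
Q=\{w:\langle g_i,w-u_i\rangle\le0\text{ for }0\le i\le M\},\qquad \psi=\tfrac12\operatorname{dist}(\cdot,Q)^2 .
$$

We show that $u_t$ is the projection of $w_t$ onto $Q$. Fix $i\in\{0,\dots,M\}$. For $t<0$,

$$
u_{t+1}-u_t=\alpha_tp_t-(y_{t+1}^+-y_t^+)g_0,\qquad 0\le y_{t+1}^+-y_t^+\le\alpha_tq_t .
$$

This increment is a nonnegative combination of $v_\parallel$ and $p_t$. By (7) and (8), its inner product with $g_i$ is nonnegative.

For $t\ge0$, the increment is $\alpha_tv_t-(g_{t+1}-g_t)$. By (5), (6), and $\alpha_t\ge\mu$, its inner product with $g_i$ is nonnegative for $t<i$ and nonpositive for $t\ge i$. Hence $\langle g_i,u_t\rangle$ is largest at $t=i$, and every $u_t$ lies in $Q$.

The vector $\hat g_t$ belongs to the normal cone of $Q$ at $u_t$. This is immediate if $t\ge0$ or $\hat g_t=0$. If $t<0$ and $y_t>0$, then $u_0-u_t$ is a multiple of $v_\parallel$, so constraint $0$ is active at $u_t$. We conclude that $\nabla\psi(w_t)=\hat g_t$. The prescribed sequence is therefore a trajectory of (4).

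**Step 4: the vectors $e$ and $a$.** Put $e=p_{-n}/\|p_{-n}\|$ and $\tilde a=v_M-\langle v_M,e\rangle e$. By (7), $0\le\langle v_M,e\rangle\lesssim\rho^M\chi(M)$. Since $\vartheta M\ge\varepsilon_0C_1/2$, a large $C_1$ ensures $\|\tilde a\|\ge\rho^M/2$. Let $a=\tilde a/\|\tilde a\|$.

By (5) and (7), $\langle g_i,e\rangle\ge0\ge\langle g_i,a\rangle$ for $0\le i\le M$. Every gradient of $\psi$ is a nonnegative combination of these $g_i$, which gives the inequalities in (a). Since $0=u_{-n}\in Q$, we also have $-ze\in Q$ for $z\ge0$.

The inequality $\langle e,p_t\rangle\ge0$ follows from $v_\parallel\perp g_0$ when $t<0$, and from (7) when $t\ge0$. Finally,

$$
\langle a,p_M\rangle=\|\tilde a\|\ge\rho^M/2\ge\varepsilon_0^2\mu N/64,\qquad \|p_{-n}\|\le2\beta^{-N}\le8 .
$$

Rescaling by $1/\|p_{-n}\|$ proves (b) with $\varepsilon_1=\varepsilon_0^2/512$. ∎

### A.3 Stages and Links

A *stage at time* $\tau\ge-1$ consists of a differentiable convex function $F\ge0$, a unit vector $a$, and a number $\ell$ such that:

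- **(S1)** $3\|x\|^2-\langle a,x\rangle^2-F(x)$ is convex. In particular, $F$ is $6$-smooth.
- **(S2)** $\langle\nabla F,a\rangle\le0$ everywhere.
- **(S3)** The iterates (4) satisfy $\langle a,x_t\rangle\le\ell$ for $0\le t\le\tau$.

Its *momentum* is $P=\langle a,p_\tau\rangle$. Its *lead* at time $t>\tau$ is the distance past $\ell$ reached by inertia alone:

$$
d_t=\langle a,x_{\tau+1}\rangle-\ell+P\sum_{r=\tau+1}^{t-1}\alpha_r\beta^{r-\tau}.
$$

By (S2), $\langle a,x_t\rangle$ is nondecreasing. For $\tau\ge0$ we always take $\ell=\langle a,x_\tau\rangle\ge0$. Then (S3) holds automatically, and

$$
d_t=P\sum_{r=\tau}^{t-1}\alpha_r\beta^{r-\tau}\qquad(\text{with }\beta^0=1). \tag{9}
$$

Let $\phi_\delta$ be the one-sided Huber function, defined by $\phi_\delta(0)=0$ and $\phi_\delta'(y)=\min\{y^+,\delta\}$. Part (i) below is a version of the transfer step of Jung et al. (2026) and Ma and Zhang (2026).

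**Lemma 2.** *Consider a stage at time $\tau$. Let $\tau<\tau'\le T$ and $\delta>0$, and suppose that*

$$
d_t\ge\delta(1+2\Sigma_t)\quad(\tau<t\le\tau'),\qquad\text{where }\ \Sigma_t:=\sum_{r=\tau+1}^{t-1}\alpha_rW_{r-\tau}. \tag{10}
$$

*(i) The stage extends to a stage at time $\tau'$ with momentum $\delta W_{\tau'-\tau}$. At each time $\tau<t\le\tau'$, the new function has gradient norm at least $\delta$ and value at least $\frac\delta2(d_t-2\delta\Sigma_t)$ at its iterate.*

*(ii) Suppose also that $s=\tau'-N>\tau$, that $(\mu,N,s)$ satisfy the hypotheses of Lemma 1, and that $\mu W_{s-\tau}\ge1$. Then the stage extends to a stage at time $\tau'$ with momentum at least $\varepsilon_1\mu N\cdot\delta W_{s-\tau}$.*

*Proof.* For (i), add a scalar variable $w$, let $e=a'$ be its unit vector, and set

$$
\tilde F(x,w)=F(x)+\phi_\delta(\langle a,x\rangle-\ell-\langle e,w\rangle).
$$

We call the added term the *link*. For (ii), let $w$ range over the space in Lemma 1, and denote the two vectors of that lemma by $e,a'$. Add to $\tilde F$ the further terms

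$$
\phi_\delta(\langle e,w\rangle-z)+R^2\psi\big((w-ze)/R\big),\qquad z=\delta\Sigma_s,\quad R=\delta W_{s-\tau}. \tag{11}
$$

In both cases, $\tilde F$ satisfies (S2) with the vector $a'$. In case (ii), this uses $a'\perp e$. For (S1), note that $\langle a,x\rangle^2+\|w\|^2$ minus the link is convex. So are $\|w\|^2$ minus the sum (11), and $\|w\|^2-\langle a',w\rangle^2$. Adding these to (S1) for $F$ proves (S1) for $\tilde F$.

Through time $\tau$, all new terms have zero gradient, so $w$ stays at $0$ and the old trajectory is unchanged. For $r>\tau$, (S2), Lemma 1(a), and $0\le\phi_\delta'\le\delta$ give

$$
\langle a,p_r\rangle\ge\beta^{r-\tau}P-\delta W_{r-\tau},\qquad \langle e,p_r\rangle\le\delta W_{r-\tau}.
$$

For $\tau<t\le\tau'$, the argument of the link is thus at least $d_t-2\delta\Sigma_t\ge\delta$. At these times the link contributes exactly $-\delta e$ to the gradient in $w$. This proves (i), because $\phi_\delta(y)\ge\delta y/2$ for $y\ge\delta$.

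In case (ii), $w_t$ lies on the segment from $0$ to $ze$ through time $s$, and the terms (11) have zero gradient there. At time $s$, its position is $ze$ and its momentum is $Re$. At time $s+1$, we have $\langle e,w\rangle-z=\alpha_sR\ge\delta$, so the first term of (11) cancels the link's gradient in $w$.

By induction, $(w_t-ze)/R$ follows the trajectory in Lemma 1(b) through time $\tau'$. Indeed, its component along $e$ never decreases, so the cancellation persists. Lemma 1(b) then gives the claimed momentum. ∎

**Starting a chain.** Given $\Lambda\ge1$, we use one of two initial stages, at a time $\tau_0\in\{-1,0\}$.

- If $\alpha_0\le\Lambda$, take $\tau_0=-1$, $F=0$ on $\mathbb R$, $a=1$, and $\ell=-\Lambda$. The first link attached to this stage will always have $\delta=1/8$.
- If $\alpha_0>\Lambda$, take $\tau_0=0$, $F(x)=\frac12\big((\sqrt\Lambda-x^{(1)}-x^{(2)})^+\big)^2$ on $\mathbb R^2$, and $a=(1,0)$. This stage has momentum $\sqrt\Lambda$.

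In both cases,

$$
d_t\ge\Lambda\quad\text{and}\quad 1+2\Sigma_t\le4\Lambda\qquad\text{whenever }t>\tau_0\text{ and }\Lambda_t\le\Lambda. \tag{12}
$$

Every function obtained from such a start by one or more applications of Lemma 2 satisfies

$$
0<F(0)\le\Lambda,\qquad F(x^\star)=0\ \text{ for some }\|x^\star\|\le\Lambda. \tag{13}
$$

Indeed, the terms (11) and all links attached at times $\tau\ge0$ vanish at the origin. In the first case, $F(0)=\phi_{1/8}(\Lambda)$, and we obtain $x^\star$ by setting the initial coordinate to $-\Lambda$. In the second case, $F(0)=\Lambda/2$, and we set $x^{(2)}=\sqrt\Lambda$. All other coordinates of $x^\star$ are zero.

### A.4 Amplification from a Large Cumulative Learning Rate

**Proposition 1.** *There is an absolute constant $G_0\ge2$ with the following property. Let $t_*\le T$ and $\Lambda=\Lambda_{t_*}$, and suppose that $G:=\Lambda/(\Gamma T)\ge G_0$. Then some convex $6$-smooth $F\ge0$ satisfies (13) and*

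$$
\|\nabla F(x_t)\|\gtrsim G,\qquad F(x_t)\gtrsim G^2\Lambda
$$

*for all $t_*\le t\le T$ with $\Lambda_t\le2\Lambda$.*

*Proof.* Implied constants below do not depend on $G_0$.

**Step 1: finding large steps.** We claim that there are a power of two $m\le T$ and an integer $k\ge1$ such that at least $k$ indices $r\in[m,2m)$ with $r<t_*$ satisfy

$$
\alpha_rW_{r+1}\ge\frac{\Lambda}{14\sqrt{kT}}.
$$

Otherwise, sorting the terms in each interval $[m,2m)$ bounds their sum by $\frac\Lambda7\sqrt{m/T}$. Summing over $m$ gives $\Lambda-1<\Lambda/2$, which contradicts $\Lambda\ge2$.

Call these indices *marked*, and put

$$
W=W_{2m},\qquad H=\frac{\Lambda}{14W\sqrt{kT}},\qquad \bar N=\min\Big\{m,\frac1{c-\beta}\Big\},\qquad h=\frac H{2c}.
$$

Every marked $r$ has $\alpha_r\ge H$. Also $W\le2\Gamma\bar N$ and $k\le T$.

Let $N=\lfloor\bar N/10\rfloor$ if $\bar N\ge20C_1$, and let $N=0$ otherwise. In the first case, $c\le2$ and $N\ge\bar N/20\ge C_1$. In the second case, $\bar N\le40C_1/c$, as one sees by treating $c\le2$ and $c>2$ separately. In both cases,

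$$
h(N+1)\gtrsim H\bar N\ge\frac{HW}{2\Gamma}\ge\frac G{28}. \tag{14}
$$

Choose $G_0$ large enough that $h(N+1)\ge2C_1$.

Since $N(c-\beta)\le1/10$, we have $c^{2N}\le2$ and $\beta^N\ge1/2$. In particular, $W_{N+1}\ge(N+1)/2$ and $hW_{N+1}\ge1$. For each marked $r$, the growth condition gives

$$
\alpha_t\ge H/2\quad(r-N\le t\le r),\qquad \alpha_t\ge h\quad(r-2N-1\le t\le r). \tag{15}
$$

Select marked indices $r_1<\dots<r_n$ at mutual distance at least $2(N+1)$, with $n\ge k/(2(N+1))$. Define

$$
\tau_j=r_j-N,\qquad B=\frac{H(N+1)}2,\qquad S=\frac{4\Lambda}W,\qquad S_j=\sum_{r=\tau_j}^{\tau_{j+1}-1}\alpha_r\quad(1\le j<n).
$$

For $r\ge\tau_1$, we have $r\ge\max\{1,m/2\}$, so $W_{r+1}\ge W/4$. Hence $\sum_{r=\tau_1}^{t_*-1}\alpha_r\le S$. Together with (15), this gives

$$
nB\ge kH/4,\qquad B\le S_j,\qquad B\le S,\qquad \sum_{j<n}S_j\le S. \tag{16}
$$

**Step 2: the gain in one window.** We construct stages at the times $\tau_1,\dots,\tau_n$, with momenta $P_1,\dots,P_n$. Let $t_j=\tau_j-1$ if $h\ge1$, and $t_j=\tau_j$ otherwise. Suppose that the stage at $\tau_{j-1}$ satisfies (10) through time $t_j$ with some $\delta$, and that $t_j-N-\tau_{j-1}\ge N+1$.

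If $N>0$, apply Lemma 2(ii) with $\tau'=t_j$ and $\mu=\min\{1,h\}$. Its hypotheses follow from (15), $(1-\beta)N\le1$, $\mu N\ge C_1$, and $\mu W_{N+1}\ge1$. If $N=0$, then $h\ge1$, and we apply Lemma 2(i) instead.

Whenever $h\ge1$, also apply Lemma 2(i) for the single step from $t_j$ to $\tau_j$, with parameter equal to the lead at $\tau_j$. By (9), this multiplies the momentum by $\alpha_{t_j}\ge h$. In every case,

$$
P_j\ge A\,\delta\,W_{t_j-N-\tau_{j-1}},\qquad A:=\varepsilon_1h(N+1)/2. \tag{17}
$$

**Step 3: joining the windows.** Start the chain with the given $\Lambda$. By (12), the choice $\delta=1/8$ is admissible through time $t_1$. We have $t_1-N-\tau_0\ge\max\{N+1,m/2\}$ unless $N=0$ and $t_1=\tau_0=0$. Outside this exceptional case, (17) gives

$$
P_1\ge AW/32. \tag{18}
$$

In the exceptional case, $m=1$, $W\le2$, and the initial stage already has momentum at least $1$ at time $t_1$. The single-step link alone then gives (18).

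By (9) and (15), the stage at $\tau_j$ has lead

$$
d_t\ge\frac{P_j}2\sum_{r=\tau_j}^{t-1}\alpha_r\quad(\tau_j<t\le r_j),\qquad d_t\ge\frac{P_jB}2\quad(t>r_j). \tag{19}
$$

For $j<n$, put $W'=W_{t_{j+1}-N-\tau_j}$. The spacing of the marked indices makes this subscript at least $N+1$. Thus $\alpha_{\tau_j}W'\ge1$ and $W_{t_{j+1}-\tau_j}\le2W'$, which imply

$$
1+2\Sigma_t\le4W'\sum_{r=\tau_j}^{t-1}\alpha_r\le 4W'S_j\qquad(\tau_j<t\le t_{j+1}).
$$

By (19) and $B\le S_j$, condition (10) holds with $\delta=P_jB/(8W'S_j)$. Now (17) gives

$$
P_{j+1}\ge P_j\,\frac{AB}{8S_j}. \tag{20}
$$

Let $X=nAB/(16S)$. By (14) and (16),

$$
X\gtrsim\frac{kH^2W^2}{\Gamma\Lambda}=\frac G{196}.
$$

Increase $G_0$ so that $X\ge2$. The AM–GM inequality gives $\prod_{j<n}S_j\le(2S/n)^{n-1}$. Combining this with (18) and (20), we obtain

$$
D:=\frac{P_nB}2\ \ge\ \frac{AWB}{64}X^{n-1}=\Lambda\,\frac{X^n}n\ \ge\ X\Lambda .
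$$

**Step 4: the last link.** Apply Lemma 2(i) to the stage at $\tau_n$, with $\delta=D/(8\Lambda)$. Take $\tau'$ to be the last time at most $T$ for which $\Lambda_{\tau'}\le2\Lambda$. We verify (10) in two ranges.

For $\tau_n<t\le r_n$, we have $\alpha_{\tau_n}W\ge1$, so $1+2\Sigma_t\le2W\sum_{r=\tau_n}^{t-1}\alpha_r$. Also $\delta\le P_n/(4W)$, because $B\le S$. The first bound in (19) therefore suffices.

For $r_n<t\le\tau'$, we have $\Sigma_t\le\Lambda_t-1$. Hence $\delta(1+2\Sigma_t)\le D/2$, while $d_t\ge D$.

Since $t_*>r_n$, Lemma 2(i) gives, for $t_*\le t\le\tau'$,

$$
\|\nabla F(x_t)\|\ge\delta\ge X/8,\qquad F(x_t)\ge\delta D/4\ge X^2\Lambda/32 .
$$

As $X\gtrsim G$, this proves the proposition. ∎

### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $\Lambda^*=G_0\Gamma T$. Partition $\{0,\dots,T\}$ into

$$
I_0=\{t:\Lambda_t\le\Lambda^*\},\qquad I_j=\{t:2^{j-1}\Lambda^*<\Lambda_t\le2^j\Lambda^*\}\quad(j\ge1).
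$$

For each nonempty $I_j$, there is a convex $6$-smooth $F_j\ge0$ with a zero $x_j^\star$ such that

$$
0<F_j(0)\le2^j\Lambda^*,\qquad\|x_j^\star\|\le2^j\Lambda^*,
$$

and whose iterates satisfy

$$
\|\nabla F_j(x_t)\|\gtrsim2^j,\qquad F_j(x_t)\gtrsim8^j\Lambda^*\qquad(t\in I_j).
$$

For $j\ge1$, this is Proposition 1 with $t_*=\min I_j$. For $j=0$, start a chain with $\Lambda=\Lambda^*$ and apply Lemma 2(i) once, with $\delta=1/8$ and $\tau'=\max I_0\ge1$. By (12), the gradient norm is at least $1/8$ and the value is at least $\Lambda^*/32$ for $\tau_0<t\le\tau'$. If $\tau_0=0$, the initial function itself gives these bounds at $t=0$.

Give each $F_j$ its own block of variables $x^j$, and set

$$
F=\sum_jR_j^2F_j(x^j/R_j).
$$

This function is convex and $6$-smooth. It vanishes at $x^\star=(R_jx_j^\star)_j$, and its blocks evolve independently under (4).

For (a), take $R_j=2^{-j}$. Then $0<F(0)\le2\Lambda^*$, while $\|\nabla F(x_t)\|\gtrsim1$ for every $t\le T$.

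For (b), take $R_j=8^{-j/2}$. Then $0<\|x^\star\|^2\le2(\Lambda^*)^2$, while $F(x_t)\gtrsim\Lambda^*$ for every $t\le T$.

Substituting $f=(L/6)F$ and $\Lambda^*=G_0\Gamma T$ proves both bounds. ∎

*Proof of Theorem 2.* We have $\Lambda_T=1+LT\bar\lambda_T/6$. If $C\ge6G_0$, Proposition 1 applies with $t_*=T$ and $G\ge L\bar\lambda_T/(6\Gamma)$. It gives $F(x_T)\gtrsim G^2\Lambda_T\ge G^2F(0)$. Enlarging $C$ absorbs the implied constant. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* A non-increasing schedule has $c=1$, so $\Gamma=1$ and Theorem 1 gives the lower bounds. The choice $\beta=0$, $\lambda_t=1/L$ gives the standard matching bounds $2L(f(\theta_0)-f^\star)/T$ and $L\|\theta_0-\theta^\star\|^2/(2T)$. ∎

*Proof of Corollary 2.* If $c\beta^2\le1$, then $c-\beta\le c(1-\beta^3)$. Hence $\Gamma\le c(1+\beta+\beta^2)\le3c$. For $\beta\ge1/2$, the same estimate gives $\Gamma\le\beta^{-2}+\beta^{-1}+1\le7$. The phase-wise schedule has $c=\gamma$ and $T\le JM$. ∎
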